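# Wavelet Estimation of Functional Coefficient Autoregressions when the Errors Are Gaussian Noise plus an Arbitrary Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study functional coefficient autoregressions whose errors are Gaussian white noise plus an unknown sequence independent of that noise. This includes Gaussian errors, stationary or not, with any unknown covariance matrix whose eigenvalues are bounded away from zero and infinity. We prove that every continuous nonlinear model of at most linear growth is identified, whereas linear models are not. For stable models of Hölder smoothness $s>1$ and sequences of bounded mean square, we construct a wavelet estimator that is consistent for every nonlinear model. In three cases it attains the minimax rate for independent errors, uniformly over the unknown sequence: non-monotone models of order one, nonlinear models with a linear regime, and models whose coefficient functions satisfy a lower bound on roughness.

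**Keywords:** Autoregression, functional coefficients, correlated errors, identification, minimax rate, wavelets.

## 1 Introduction

Let $Z_t=(Y_{t-1},\dots,Y_{t-p})$ and fix a threshold lag $d\le p$. For $z\in\mathbb R^p$, write $u=z_d$ and let $x$ be $z$ with its $d$-th coordinate replaced by 1. The functional coefficient autoregressive (FAR) model of Chen and Tsay (1993) is

$$Y_t=m(Z_t)+\epsilon_t,\qquad m(z)=\sum_{i=1}^p f_i(u)x_i=f(u)^\top x. \tag{1}$$

The factor $Y_{t-d}$ has been absorbed into $f_d$, so that $m(0)=0$.

Cai et al. (2000) and Huang and Shen (2004) estimate $f$ when $m$ is the conditional mean. Montoril, Morettin and Chiann allow correlated errors, with a covariance matrix $\Sigma$ whose eigenvalues are bounded away from zero and infinity. Their wavelet rates require $\Sigma$ to be known or consistently estimated.

Their simulation and application use lagged responses as regressors, and these are correlated with the errors. Ordinary least squares, from whose residuals $\Sigma$ is first estimated, is then inconsistent. For instance, if $m=0$ and the errors are AR(1), it estimates the autoregression of the errors. Moreover, a general $\Sigma$ has many more entries than there are observations. We ask whether $f$ can be recovered with no model for the dependence.

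We take

$$\epsilon_t=\eta_t+w_t,\qquad w_t\ \text{iid}\ N(0,\sigma^2),\quad (w_t)\text{ independent of }(Z_1,\eta), \tag{2}$$

and leave $\eta$ unspecified. Every Gaussian error vector with $\Sigma\ge\sigma^2I$ has this form. The sequence $\eta$ may also contain level shifts, seasonal terms, or non-Gaussian components with long memory. There is thus one nuisance parameter per observation. We show that nonlinearity alone identifies $m$ and that, on large classes of models, these parameters do not slow the rate of convergence.

For independent errors, minimax rates in nonparametric autoregression are in Hoffmann (1999). Yang (2001) and Liu et al. (2010) allow dependent errors with exogenous regressors. Brouste et al. (2014) treat linear autoregressions with a known error covariance. Separating dynamics from correlated noise is also of current interest in physics (Dieball et al., 2026). We know of no earlier rate result for (1) with unrestricted $\eta$.

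The closest idea is due to Eckles et al. (2020), who use exogenous noise in the running variable of a regression discontinuity design to remove latent confounding. We replace the nuisance parameters by a mixing distribution, as Kiefer and Wolfowitz (1956) did. Our use of entire functions for identification is in the spirit of Marcinkiewicz (1939).

## 2 Estimation

We first determine what can be estimated.

**Theorem 1** *Let $m$ and $\tilde m$ be continuous functions of the form (1), possibly with different threshold lags, that vanish at 0 and grow at most linearly. Let each be driven by errors of the form (2), with any $\sigma>0$ and any law of $(Z_1,\eta)$. If $(Z_1,Y_1,\dots,Y_{2p+1})$ has the same law in both models and $m$ is not linear, then $\tilde m=m$.*

Nonlinearity is necessary. Suppose that $Z_1=0$ and $AY=\epsilon$, where $A$ is the triangular matrix of a stable linear autoregression. If $\tilde A$ is the matrix of any other one, then $\tilde AY=\tilde AA^{-1}\epsilon$. The singular values of $\tilde AA^{-1}$ are bounded away from zero and infinity, uniformly in $n$. Hence the new errors are Gaussian and satisfy the eigenvalue condition whenever the old ones do.

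We observe $Z_1,Y_1,\dots,Y_n$. Below, $|\cdot|$ is the maximum norm, and all constants in the assumptions are fixed.

**Assumptions.**

(A0) In (2), $Z_1$ and $\eta$ are deterministic, with $|Z_1|^2+\sum_{t\le n}\eta_t^2\le Bn$.

(A1) $m(0)=0$ and $|m(z)|\le B+\varrho|z|$, where $0<\varrho<1$.

(A2) For some $s>1$ and $r=\lceil s\rceil-1$, the derivatives of $f$ of orders $1,\dots,r$ are bounded by $B$, and $f^{(r)}$ is Hölder of order $s-r$ with constant $B$.

(A3) For some $\delta>0$, at least one of the following holds.

- (a) *Turning point.* We have $p=1$, and there are $u_1<u_2<u_3$ in $[-B,B]$ such that $m(u_1)-m(u_2)$ and $m(u_3)-m(u_2)$ are both at least $\delta$ or both at most $-\delta$.
- (b) *Linear regime.* There are an affine function $m_0$ and an interval $I\subset[-B,B]$ of length $\delta$ such that $m=m_0$ when $u\in I$, and $|m(z)-m_0(z)|\ge\delta$ for some $|z|\le B$.
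- (c) *Roughness.* There are an integer $q\ge2$, an exponent $\beta<q$, and two intervals in $[-B,B]$ at distance at least $\delta$, with the following property. For every $0<\ell\le\delta$, each interval contains the nodes of a $q$-th difference of $f$ with step at most $\ell$ and norm at least $\delta\ell^\beta$.

Our bounds are uniform under (A0). By conditioning, they hold for random $(Z_1,\eta)$ satisfying (A0) with probability tending to one. This covers Gaussian errors with $\sigma^2I\le\Sigma\le CI$. Excess white noise can be moved into $\eta$, so only a lower bound on the noise level is needed.

Case (b) contains the nonzero models with compactly supported coefficient functions, which is the setting of Montoril, Morettin and Chiann. Case (c) resembles the self-similarity conditions of Giné and Nickl (2010). The estimator does not use (A3).

Let $k=\lceil\log n\rceil$. Let $\mathbb E_n$ denote the average over the *windows* $(Z_t,Y_t,\dots,Y_{t+k-1})$, for $p<t\le n-k+1$. Write a generic window as $y=(Z_1,Y_1,\dots,Y_k)$, and let $U,X$ be the values of $u,x$ at $Z_1$. Put

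$$V=e^{-Z_1^\top Z_1}X,\qquad \Psi_\omega=e^{\mathrm i\omega^\top y}\,(1,VY_1),\quad\omega\in\mathbb R^{p+k}.$$

Given $m$ and a law $\pi$ for $(Z_{1-p},\eta_{1-p},\dots,\eta_k)$, the recursion (1)–(2) generates a window. Denote its expectation by $\mathbb E_{m,\pi}$. Call $(m,\pi)$ *admissible* if $m$ satisfies (A1)–(A2) and each coordinate has second moment at most $B'$ under $\pi$. Here $B'$ is a sufficiently large constant depending on $B,\varrho,\sigma,p$.

Take a $C^1$ Daubechies father wavelet that reproduces polynomials of degree less than $N$, where $N>3s$. Let $P_j$ be the projection at resolution level $j$, with kernel $K_j$. Choose $2^J\asymp n^{1/(2s+1)}$ and $J_0=\lfloor J/3\rfloor$. Let $\iota$ be the $d$-th unit vector.

**Algorithm for estimating the coefficient functions**

1. Choose an admissible $(\tilde m,\tilde\pi)$ that minimizes $\sup_{|\omega|\le n}|\mathbb E_n\Psi_\omega-\mathbb E_{\tilde m,\tilde\pi}\Psi_\omega|$ to within $1/n$. Let $\tilde f$ be its coefficient vector.

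2. Compute $\hat M(u)=\mathbb E_n[K_{J_0}(u,U)VX^\top]$ and $\hat S_j(u)=\mathbb E_n[K_j(u,U)VY_1]$.

3. With the inverse of a singular matrix taken to be zero, set

$$\check f=\hat M^{-1}\{P_{J_0}(\hat M\tilde f)+\hat S_J-\hat S_{J_0}\},\qquad \hat f=\check f-\check f_d(0)\,\iota. \tag{3}$$

The detail coefficients in (3) are computed as if the errors were independent. Only the coarse coefficients come from Step 1.

**Theorem 2** *Suppose that (A0)–(A2) hold, and let $\|\cdot\|_2$ be the $L_2$ norm on any fixed bounded interval. For every fixed nonlinear $m$, $\|\hat f_i-f_i\|_2\to0$ in probability for all $i$, uniformly in $(Z_1,\eta)$. Moreover,*

$$\sum_{i=1}^p\|\hat f_i-f_i\|_2^2=O_p\big(n^{-2s/(2s+1)}\big),$$

*uniformly over all $(m,Z_1,\eta)$ satisfying (A0)–(A3).*

This rate is optimal even when $\eta=0$ is known. Take a member of the class for which the bounds in (A1)–(A2) hold with a constant smaller than $B$. Add to $f_d$ any subset of $2^J$ disjoint smooth bumps in $[B,B+1]$, each of height $c2^{-Js}$. For small $c$, all assumptions are preserved. The Kullback–Leibler divergences between these models are at most $Cc^2n2^{-2Js}\le C'c^22^J$. The Varshamov–Gilbert and Fano lemmas (Tsybakov, 2009, Chapter 2) then give the matching lower bound on that interval.

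## 3 Proofs

Let $\gamma$ and $\Gamma$ be the $N(0,\sigma^2)$ density and distribution function. Positive constants $c,C$ may change from line to line and do not depend on $n$.

### 3.1 Proof of Theorem 1

Condition on a value of $Z_1$ at which the two conditional laws agree, and put $h=\tilde m-m$. Use $e_t=Y_t-m(Z_t)$ as coordinates, and write $H_j(e_1,\dots,e_j)=h(Z_{j+1})$. We show by induction that $H_j$ is affine for $j\le2p$. The function $H_0$ is constant.

Suppose that $H_0,\dots,H_{j-1}$ are affine. Then $\tilde e=(e_t-H_{t-1})_{t\le j}$ is an affine function of $e=(e_t)_{t\le j}$. The changes of variables are triangular shifts, so the densities of the first $j+1$ errors in the two models satisfy

$$\Pi(e,v)=\tilde\Pi(\tilde e,v-H_j(e)).$$

Fourier transformation in $v$ gives

$$A_\nu(e)=\exp\{\mathrm i\nu H_j(e)\}\,\tilde A_\nu(e).$$

Both densities are Gaussian convolutions. Hence $A_\nu$ and $\tilde A_\nu$ are entire and bounded by $C\exp(C|e|^2)$.

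Restrict this identity to a real line. Since $\tilde A_0>0$, the function $\tilde A_\nu$ is not identically zero for small $\nu>0$. Off a discrete set, the continuous function $H_j$ is therefore analytic, and

$$H_j'=\frac1{\mathrm i\nu}\Big(\frac{A_\nu'}{A_\nu}-\frac{\tilde A_\nu'}{\tilde A_\nu}\Big).$$

The right side is the same meromorphic function for all small $\nu$. Its poles are simple, with residues in $(\mathrm i\nu)^{-1}\mathbb Z$ for all these $\nu$. So it has no poles, and $H_j$ extends to an entire function.

An entire quotient of two entire functions of order at most two has order at most two. By Hadamard's theorem, a function of that order without zeros is the exponential of a polynomial of degree at most two (Levin, 1996). Thus $H_j$ is a polynomial on the line, and linear growth makes it affine. The line was arbitrary, so the induction is complete.

We have obtained, for all $Y_1,\dots,Y_{2p}$,

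$$\tilde m(Z_{2p+1})-m(Z_{2p+1})=c_0+\sum_{t=1}^{2p}c_t\{Y_t-m(Z_t)\}. \tag{4}$$

The function $m$ cannot be affine in $u$ for every $x$. Otherwise every $f_i$ would be affine, and linear growth would make $m$ linear.

If the threshold lags differed, every term of (4) except $m(Z_{2p+1})$ would be affine in $Y_{2p+1-d}$. So they agree. For $p<t\le2p$, every term except $c_tm(Z_t)$ is affine in $Y_{t-d}$, which forces $c_t=0$. The two sides of (4) now depend on disjoint sets of variables. Hence $h$ is constant, and $h(0)=0$. ∎

### 3.2 Auxiliary results

Let $\pi_n$ be the empirical law of $(Z_{t-p},\eta_{t-p},\dots,\eta_{t+k-1})$ over the windows, and put $\alpha=n^{-1/2}\log^2n$.

**Lemma 1** *With probability tending to one, uniformly under (A0)–(A2), the pair $(m,\pi)=(m,\pi_n)$ is admissible and*

$$\sup_{\omega\in\mathbb R^{p+k}}|\mathbb E_{\tilde m,\tilde\pi}\Psi_\omega-\mathbb E_{m,\pi}\Psi_\omega|\le\alpha. \tag{5}$$

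*Proof.* With $\varrho_1=\varrho^{1/p}$, induction from (A1) gives

$$|Z_t|\le C\Big(1+\varrho_1^t|Z_1|+\sum_{j<t}\varrho_1^{t-j}|\epsilon_j|\Big). \tag{6}$$

So $(m,\pi_n)$ is admissible on the event $\sum_t w_t^2\le2\sigma^2n$.

Center window $t$ at its conditional expectation given the past up to time $t-p-1$. Up to normalization, this writes $\mathbb E_n\Psi_\omega-\mathbb E_{m,\pi_n}\Psi_\omega$ as a sum of $p+k$ martingales. Since $|\Psi_\omega|\le C(1+|\eta_t|+|w_t|)$, the increments are conditionally sub-Gaussian with variance factors $C(1+\eta_t^2)$.

Apply Azuma's inequality on a grid of mesh $n^{-2}$ in $\{|\omega|\le n\}$, which has $n^{O(k)}$ points. This gives the uniform bound $Ck(\log n/n)^{1/2}=o(\alpha)$. The Lipschitz constant in $\omega$ is $O(k)$ on the event above, so the bound extends off the grid. The definition of $(\tilde m,\tilde\pi)$ now gives (5) for $|\omega|\le n$.

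For an admissible pair, multiply the window density by $(1,VY_1)$. Each first derivative of this product has integral at most $C$ in absolute value, by (6) and $|\nabla m(z)|\le C(1+|z|)$. Integration by parts makes both expectations in (5) $O(1/n)$ when $|\omega|>n$. ∎

For an admissible pair, define a matrix function $M$ and a vector function $b$ by

$$\mathbb E_{m,\pi}[\psi(U)VX^\top]=\int\psi M,\qquad \mathbb E_{m,\pi}[\psi(U)V\epsilon_1]=\int\psi b.$$

Then $\mathbb E_{m,\pi}[\psi(U)VY_1]=\int\psi S$, where $S=Mf+b$. The term $b$ is the source of the least squares bias.

**Lemma 2** *The functions $M$ and $b$ are entire and bounded by $C\exp\{C(\operatorname{Im}u)^2\}$. On each fixed real interval, $M\ge cI$.*

*Proof.* Condition on all inputs except $w_{1-d}$. Then $U$ is $N(\mu,\sigma^2)$ for some $\mu$. The threshold variables that generate $Y_{2-d},\dots,Y_0$ all precede $U$. Hence $Z_1=z'+Uz''$, with $z',z''$ fixed and $|z''|\le C$.

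The functions $\gamma(u-\mu)VX^\top$ and $\gamma(u-\mu)V$ are therefore entire and obey the stated bound. Average them, using $\mathbb E|\epsilon_1|\le C$ for $b$. Finally, Chebyshev's inequality under $\pi$ shows that the density of $Z_1$ is bounded below on each fixed box. This gives $M\ge cI$. ∎

Let $L\to\infty$ be a parameter and put $\Lambda=L/\log L$. Call a quantity *negligible* if it is $O(e^{-cL})$ for some $c>0$. Call a ratio $H=F/D$ of entire functions *tame* if:

- $|F|\le e^{L+o(L)}$ and $|D|\le e^{o(L)}$ on polydiscs of radius $O(L^{1/3})$ about 0;
- $|D|\le e^{C\Lambda}$ on each fixed polydisc, and $D\ge e^{-C\Lambda}$ on each fixed real box.

Differences, derivatives and real affine substitutions with bounded coefficients preserve tameness.

**Lemma 3** *Let $H$ be tame in a fixed number of variables, and let $\mathcal Q$ be a real cube of fixed side in a fixed box. On every fixed real box, $H$ and its derivatives of any fixed order are bounded by $e^{C\Lambda}(\sup_{\mathcal Q}|H|+e^{-L})$.*

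*Proof.* On a fixed polydisc, the Taylor polynomial of $F$ of degree $\lceil12\Lambda\rceil$ has error at most $2e^{2L}(CL^{-1/3})^{12\Lambda}\le e^{-L}$. Apply Chebyshev's growth inequality for polynomials in each variable. It bounds this polynomial on the polydisc by $e^{C\Lambda}$ times its maximum on $\mathcal Q$. Cauchy's estimates and the bounds on $D$ finish the proof. ∎

If $\phi(y)=\int e^{\mathrm i\omega^\top y}\,d\nu(\omega)$, let $\|\phi\|_{\mathcal W}$ be the total variation of $\nu$. This norm is submultiplicative and invariant under translations and dilations. Under (5), the two expectations of $\phi$ differ by at most $\alpha\|\phi\|_{\mathcal W}$, and so do those of $\phi VY_1$. If $\phi$ is supported in a fixed box of fixed dimension, the Cauchy–Schwarz inequality and Plancherel's identity give

$$\|\phi\|_{\mathcal W}\le C\max\{\|\partial^{\mathbf a}\phi\|_\infty:\ \text{each }a_i\in\{0,1\}\}. \tag{7}$$

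### 3.3 Recovery of the coarse coefficients

The next result is the main step. Apart from a constant, the error of $\tilde f$ is almost of order $n^{-1/2}$ at coarse resolution.

**Proposition 1** *Let $(m,\pi)$ and $(\tilde m,\tilde\pi)$ be admissible pairs, depending on $n$, that satisfy (5). Write $\tilde f-f=h^{\rm a}+h^{\rm o}$, where $h^{\rm a}=\tilde M^{-1}(b-\tilde b)$. Fix $R\ge1$ and $0<\kappa<1$.*

*(i) If $\psi$ is supported in $[-R,R]$, then $|\int\psi h^{\rm o}|\le C\alpha\|\psi\|_{\mathcal W}$. Also $|h^{\rm o}|\le C\alpha^{1/2}$ on $[-R,R]$.*

*(ii) If no subsequence of $m$ converges locally uniformly to a linear function, then $\tilde f-f\to0$ locally uniformly.*

*(iii) If $m$ satisfies (A3) and $a=h_d^{\rm a}(0)$, then for all large $n$,*

$$\Delta:=\sup_{|u|\le R}|h^{\rm a}(u)-a\iota|\le\alpha^{1-\kappa}.$$

*Proof.* We have $h^{\rm o}=\tilde M^{-1}\{\tilde S-S-(\tilde M-M)f\}$. After a smooth cutoff, the entries of $\tilde M^{-1}$ and $f$ have bounded $\mathcal W$ norm, by (7). So do the entries of $VX^\top$, which are Schwartz functions of $Z_1$. This gives the first bound in (i).

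The function $h^{\rm o}$ is locally Lipschitz, with uniform constants. Testing it against a triangular function of height 1 and width $\alpha^{1/2}$ gives the second bound.

For (ii), the Arzelà–Ascoli theorem and tightness give subsequential limits of both functions and of the finite marginals of both mixing laws. By (5), the limiting models give the same law to $(Z_1,Y_1,\dots,Y_{2p+1})$. Theorem 1 applies.

Suppose that (iii) fails along a subsequence. No limit of functions satisfying (A3) is linear, so (i) and (ii) give $a\to0$ and $\Delta\to0$. Put $L=\log(1/\Delta)$. Then $L\to\infty$, $L\le\log n$ and $\alpha\le\Delta^{1+\kappa}$.

Subtract $a$ from $\tilde m$ and add it to the errors of that model. This leaves its window law unchanged, and now

$$h(z):=\tilde m(z)-m(z)=\Delta g(z)+h^{\rm o}(u)^\top x,\qquad g(z)=\Delta^{-1}\{h^{\rm a}(u)-a\iota\}^\top x.$$

We have $g(0)=0$, and the coefficient vector of $g$ has maximum norm 1 on $[-R,R]$. By Lemma 2, $g$ is tame, with denominator $\det\tilde M(u)$. By Lemma 3, it and its derivatives of any fixed order are at most $e^{C\Lambda}$ on fixed boxes.

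We show that $g$ remains nearly tame when composed with the dynamics, and then that (A3) forbids this.

**Step 1: composition with the dynamics.** Let $T_j(z,e)=g(Z_{j+1})$, where (1) is run with $m$ from $Z_1=z$ and errors $e=(e_1,\dots,e_j)$. Fix $R_1$ large enough to bound the errors of the paths used in Step 2. Choose $R_2$ with

$$B+\varrho(R_2+1)+R_1+1\le R_2.$$

Paths with $|z|\le R_2+1$ and $|e|\le R_1+1$ then have all new values in $[-R_2,R_2]$. Put $j_*=\lceil\log^2L\rceil$, which is less than $k$, and $\xi=j_*^{-4}$.

*Claim.* Uniformly for $j\le j_*$ and $|z|\le R_2$, there are tame functions $H_j(z,\cdot)$ with

$$\sup_{|e|\le R_1}|T_j(z,e)-H_j(z,e)|\le e^{-cL}. \tag{8}$$

Let $\Pi_j$ and $\tilde\Pi_j$ be the densities of $(Z_1,\epsilon_1,\dots,\epsilon_j)$, each model having its own errors. Define

$$Q_j(z,e)=\int\Gamma(v)\Pi_{j+1}(z,e,v)\,dv,\qquad A_j(z,e)=\int\gamma(v)\tilde\Pi_{j+1}(z,e,v)\,dv,$$

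and define $\tilde Q_j$ like $Q_j$, using $\tilde\Pi_{j+1}$.

These three functions are mixtures of $\prod_{i\le j}\gamma(e_i-\eta_i)$ with bounded nonnegative weights. The weights are locally Lipschitz in $z$, with integrable constants. Hence the functions are entire in $e$, and they and their $e$-derivatives of fixed order are bounded by

$$\exp\{Cj_*(1+|\operatorname{Im}e|^2)\}. \tag{9}$$

On fixed real boxes, all of these have Lipschitz constants at most $e^{Cj_*}$ in $(z,e)$. Also, for $z$ and $\operatorname{Re}e$ in fixed boxes,

$$\operatorname{Re}A_j(z,e)\ge e^{-Cj_*}\qquad\text{if }|\operatorname{Im}e|\le10\xi. \tag{10}$$

For real $e$, this holds because $|Z_{1-p}|^2+\sum_{i\le j+1}\eta_i^2\le Cj_*$ with $\tilde\pi$-probability at least $1/2$. For complex $e$, the components with $\sum_i(\operatorname{Re}e_i-\eta_i)^2\le j_*^2$ acquire a phase $O(\xi j_*^{3/2})=o(1)$, and their modulus does not decrease. The remaining components contribute at most $e^{Cj_*-cj_*^2}$.

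We next construct a convolution operator $\mathcal S$ with a product kernel. In $z$ and $e_1$, use smooth probability kernels of width $\tau=e^{-c_1L}$, where $c_1$ is small. In $e_2,\dots,e_j$, use a kernel on $[-\xi,\xi]$ that reproduces polynomials of degree at most $4L$. To obtain it, multiply $(1-v^2)^{p+2}$ by the polynomial reproducing kernel at 0 for this weight on $[-1,1]$, and rescale. By Markov's inequality for polynomials, this kernel and its first $p+1$ derivatives are $O(L^C)$.

Let $\phi$ be the product kernel centered at a point with $|z|\le R_2$ and $|e|\le R_1+j_*\xi$. Regard $e_i=Y_i-m(Z_i)$ as functions of the window, and consider the test function

$$\phi(Z_1,e_1,\dots,e_j)\,\Gamma(e_{j+1}).$$

Replacing $\Gamma(v)$ by $\Gamma(v)-\Gamma(v-1/\alpha)$ changes either expectation by at most $C\alpha\|\phi\|_\infty$. The Fourier transform of the replacement is bounded by $C\min(\alpha^{-1},|\omega|^{-1})e^{-c\omega^2}$.

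All the states are bounded on the support of $\phi$, so we may insert a fixed smooth cutoff $\theta(Z_i)$ in each factor. Apply (7) to each kernel factor and to $\theta e^{\mathrm i\omega m}$. The modified test function then has $\mathcal W$ norm at most $\tau^{-C}L^{Cj_*}\log(1/\alpha)$. Thus the two expectations of the original test function differ by at most

$$\tau^{-C}e^{o(L)}\alpha\log(1/\alpha). \tag{11}$$

The first expectation is $\mathcal SQ_j$. With $\mathbf h=(h(Z_1),\dots,h(Z_j))$, the second is

$$\mathcal S\int\Gamma\{v+h(Z_{j+1})\}\,\tilde\Pi_{j+1}(z,e-\mathbf h,v)\,dv.$$

Since $|h|\le\Delta e^{o(L)}+C\alpha^{1/2}$, Taylor's formula writes it as

$$\mathcal S\Big[\tilde Q_j+h(Z_{j+1})A_j-\sum_{i=1}^jh(Z_i)\,\partial_{e_i}\tilde Q_j\Big]+O\big(e^{o(L)}(\Delta^2+\alpha)\big).$$

The terms containing $h^{\rm o}$ are also bounded by (11). To see this, return to the coordinates $Y_t$ and integrate first over the argument of $h^{\rm o}$. Its cofactor has bounded support and Lipschitz constant $\tau^{-C}e^{o(L)}$, so (i) and (7) apply.

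Divide by $\Delta$ and use $\alpha\le\Delta^{1+\kappa}$. For small $c_1$, we obtain

$$\mathcal S\Big[A_jT_j-\sum_{i=1}^jT_{i-1}\partial_{e_i}\tilde Q_j\Big]=G_j+O(e^{-cL}),\qquad G_j=\Delta^{-1}\mathcal S(Q_j-\tilde Q_j). \tag{12}$$

Define recursively

$$H_j=A_j^{-1}\Big(G_j+\sum_{i=1}^jH_{i-1}\partial_{e_i}\tilde Q_j\Big).$$

Over the denominator $A_0\cdots A_j$, the numerator is a sum of at most $2^j$ products. Each has one factor $G_i$ and $j$ factors bounded by (9). Since $j_*^2L^{2/3}=o(L)$, the bounds (9) and (10) show that $H_j$ is tame. They also show that it is holomorphic and at most $e^{L+o(L)}$ on the region in (10).

It remains to remove $\mathcal S$ from the left side of (12). Let $\delta_j$ be the supremum of $|T_j-H_j|$ over $|z|\le R_2$ and $|e|\le R_1+(j_*-j)\xi$. The Lipschitz constant of $T_i$ is $e^{o(L)}$. Smoothing in $(z,e_1)$ therefore changes the bracket by at most $\tau e^{o(L)}$.

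For the other variables, use

$$T_i(z,e_1,\dots,e_i)=T_{i-1}(Z_2,e_2,\dots,e_i),\qquad1\le i\le j.$$

The right side is within $\delta_{i-1}$ of $H_{i-1}(Z_2,\cdot)$, while $T_0$ does not depend on $e$. After these substitutions, the bracket is holomorphic and at most $e^{2L}$ on discs of radius $10\xi$. By Taylor expansion in each variable, the kernels reproduce it to within $e^{-L}$.

Comparing (12) with the definition of $H_j$ gives

$$\delta_j\le L^{Cj_*}\max_{i<j}\delta_i+e^{-cL},$$

with the maximum absent for $j=0$ and with $c$ independent of $j$. Since $L^{Cj_*^2}=e^{o(L)}$, the claim follows.

**Step 2: contradiction with (A3).** Pass to a subsequence on which one case of (A3) holds, and fix $1<s'<\min(s,2)$.

*Case (a).* By changing the sign of $Y$, we may suppose that $m$ has an interior minimum $y^*$ on $[u_1,u_3]$. Put $\mu(t)=m(y^*+t)-m(y^*)$. For a fixed small $\ell_0$, we have $0\le\mu(t)\le t^{s'}$ on $[0,\ell_0]$. Also, the image of $[0,u_3-y^*]$ under $\mu$ contains $[0,\ell_0]$.

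Define $\ell_{i+1}=\max_{[0,\ell_i]}\mu$, and put $\lambda=L/\sqrt{\log L}$. Let $j$ be the first index with $\ell_{j+1}\le e^{-3\lambda}\ell_j$. Since $\ell_{i+1}\le\ell_i^{s'}$, we have $j=O(\log L)$. If $j\ge1$, minimality gives $e^{-3\lambda}<\ell_j/\ell_{j-1}\le\ell_{j-1}^{s'-1}$. In all cases, therefore, $\ell_j\ge e^{-C\lambda}$.

Choose $v\in[-R,R]$ with $|g'(v)|\ge1/R$. Start from $z=0$, with errors

$$e_1=y^*+t,\qquad e_2=\dots=e_{j+1}=y^*-m(y^*),\qquad e_{j+2}=v-m(y^*).$$

Then $T_{j+2}=g(v+\mu^{j+1}(t))$, where the power denotes iteration. For $t\in[0,\ell_0]$, this differs from $g(v)$ by at most $e^{C\Lambda}\ell_{j+1}$. By (8) and Lemma 3, for all $t\in[0,u_3-y^*]$,

$$|g(v+\mu^{j+1}(t))-g(v)|\le e^{C\Lambda}(\ell_{j+1}+e^{-cL})\le e^{-2\lambda}\ell_j.$$

On this larger interval, however, $\mu^{j+1}$ takes every value in $[0,\ell_j]$. At the value $e^{-\lambda}\ell_j$, the left side is at least $e^{-\lambda}\ell_j/(2R)$, because $|g''|\le e^{C\Lambda}$. This is a contradiction.

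In the other two cases we take $j=2p$ and show that $\nabla g$ is negligible on fixed boxes. That contradicts the normalization of $g$. We describe a path by its values, which determine its errors, and call $Y_{2p+1-r}$ the value at lag $r$. Its final state is denoted by $z$. For $r\ge1$, the derivatives of $g$ at $z$ are affine in the value at lag $r+d$. They do not involve that value if $r+d>p$.

*Case (b).* Start from a state in $I^p$. Define $T^0$ like $T_{2p}$, using the affine recursion $m_0$ in place of $m$. It is tame. It equals $T_{2p}$ when all values of the path lie in $I$, hence on a cube of errors of fixed side. By (8) and Lemma 3, $|T_{2p}-T^0|\le t_0^2$ on $|e|\le R_1$, where $t_0=e^{-cL}$.

Fix $1\le r\le p$. Give lag $r+d$ the value $u$ and keep all other values in $I$. The two recursions then differ by a single shock at lag $r$, of size

$$\chi(u)=\{f(u)-f^0(u)\}^\top x.$$

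Here $f^0$ is the coefficient vector of $m_0$, and $x$ is formed from lags $r+1,\dots,r+p$. Let $v_r$ be the effect of a unit shock at lag $r$ on the final state of the affine recursion. Then

$$|g(z)-g(z-\chi(u)v_r)|\le t_0^2. \tag{13}$$

By (b), there is $|u^*|\le B$ such that $|\chi(u^*)|\ge c$ when the other values lie in a suitable cube of fixed side. Move $u$ from $I$ towards $u^*$, and let $u'$ and $u''$ be the first points where $|\chi|$ equals $t_0$ and $2t_0$.

On the interval spanned by $I$ and $u''$, we have $|\chi|\le2t_0$. Taylor's formula with step $t_0^{1/s'}$ gives $|\chi'|\le Ct_0^{1-1/s'}$ there. Hence $|u''-u'|\ge ct_0^{1/s'}$.

At both points, (13) gives $|v_r^\top\nabla g(z)|\le e^{C\Lambda}t_0$. This derivative is affine in $u$, so it is at most $e^{C\Lambda}t_0^{1-1/s'}$ for all $u\in I$. By Lemma 3, it is negligible on fixed boxes. The vectors $v_1,\dots,v_p$ form a bounded triangular matrix with unit diagonal, so $\nabla g$ is negligible.

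*Case (c).* We use induction on $r$. Suppose that $\partial_1g,\dots,\partial_{r-1}g$ are negligible on fixed boxes. Choose $c_2$ so that these derivatives and the error in (8) are $O(e^{-c_2L})$, and put $\ell=e^{-c_2L/q}$.

In each of the two intervals, choose a difference as in (c), with base points $u_1$ and $u_2$. Put one of these points, $u_i$, at lag $r+d$. Let $\chi(u)=f(u)^\top x$, with $x$ formed as in case (b). When the other values lie in a suitable cube of fixed side, both chosen differences of $\chi$ are at least $c\ell^\beta$ in absolute value.

Vary $u$ at lag $r+d$, keeping fixed the other values at lags greater than $r$ and the errors at lags at most $r$. The error vector moves along a line. The value at lag $r$ changes by $\chi(u)-\chi(u_i)$, and changes at smaller lags affect $g$ negligibly. By (8),

$$G(u,\chi(u))=H(u)+O(\ell^q).$$

Here $G$ is $g$ with its other coordinates frozen, and $H$ is tame. By Lemma 3, their derivatives of fixed order are at most $e^{C\Lambda}$.

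Suppose that $|\partial_rg(z)|\ge e^{-\vartheta L}$ at $u=u_i$, where $\vartheta>0$ is small. The derivative of $G$ in its second argument then stays at least half this large on an $O(\ell)$ neighborhood. For $|u-u_i|\le q\ell$, the equation $G(u,\bar\chi(u))=H(u)$ therefore has a smooth solution within $Ce^{\vartheta L}\ell^q$ of $\chi$. Implicit differentiation gives $|\bar\chi^{(q)}|\le e^{2q\vartheta L}$.

The chosen difference of $\chi$ is thus at most $Ce^{2q\vartheta L}\ell^q$. For small $\vartheta$ this is $o(\ell^\beta)$, which is impossible. So $\partial_rg$ is negligible at both $u_1$ and $u_2$. It is affine in $u$ and $|u_1-u_2|\ge\delta$, so it is negligible on a cube. Lemma 3 completes the induction. ∎

### 3.4 Proof of Theorem 2

Let $M,b,S$ correspond to $(m,\pi_n)$, and put $r_n=(2^J/n)^{1/2}\asymp2^{-Js}$. All bounds below are on fixed intervals.

With the centering used in Lemma 1, $\hat S_j(u)-P_jS(u)$ is a normalized sum of $p+1$ martingales. The threshold variable has a bounded density, so the increments have variances at most $C2^j(1+\eta_t^2)$. Hence

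$$\mathbb E|\hat S_j(u)-P_jS(u)|^2\le C2^j/n.$$

The same argument for the $O(2^{J_0})$ coefficients of $\hat M$ gives

$$\sup|\hat M-P_{J_0}M|=O_p(2^{J_0}n^{-1/2})=o_p(r_n).$$

Work on the event of Lemma 1. By Lemma 2, the projection errors of $M$ and $b$ at levels $j\ge J_0$ are $O(2^{-J_0N})=o(r_n)$. In particular, $\hat M^{-1}$ is bounded with probability tending to one. Also $P_J(Mf)-Mf=O(r_n)$. Substituting $S=Mf+b$ in (3) gives

$$\hat M(\check f-f)=P_{J_0}\{M(\tilde f-f)\}+O_p(r_n), \tag{14}$$

both in $L_2$ and at $u=0$. Proposition 1(ii) now gives consistency.

Under (A3), use parts (i) and (iii), together with $\|K_{J_0}(u,\cdot)\|_{\mathcal W}\le C2^{J_0}$. They give

$$P_{J_0}\{M(\tilde f-f)\}=a(P_{J_0}M)\iota+O(2^{J_0}\alpha+\alpha^{1-\kappa}).$$

For small $\kappa$, the remainder is $o(r_n)$. By (14), $\check f-f=a\iota+O_p(r_n)$, in $L_2$ and at 0. Since $f_d(0)=0$, the last operation in (3) removes $a\iota$. Proposition 1 holds along arbitrary sequences of models, so the result is uniform. ∎

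## 4 Remarks

The independence of $\eta$ and $w$ cannot simply be dropped. If $\eta_t$ could depend on $Z_t$, it could absorb any change in $m$.

The model $Y_t=f(Y_{t-2})Y_{t-2}+\epsilon_t$, fitted to industrial production by Montoril, Morettin and Chiann, becomes a model of order one when every second observation is kept. The errors keep the form (2), so the results for $p=1$ apply to it.

We have not proved the optimal rate for every nonlinear model. Very smooth functions outside (A3), such as $m(u)=\tfrac12\tanh u$ or a second-order exponential autoregression, are covered only by the identification and consistency statements.

The bounds are in probability. The estimator uses $\sigma$ and the constants in (A0)–(A2), including $s$. Its first step is a nonconvex minimization, for which we give no efficient algorithm.

## Bibliography

Brouste, A., C. Cai, and M. Kleptsyna (2014). Asymptotic properties of the MLE for the autoregressive process coefficients under stationary Gaussian noise. *Mathematical Methods of Statistics 23*(2), 103–115.

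Cai, Z., J. Fan, and Q. Yao (2000). Functional-coefficient regression models for nonlinear time series. *Journal of the American Statistical Association 95*(451), 941–956.

Chen, R. and R. S. Tsay (1993). Functional-coefficient autoregressive models. *Journal of the American Statistical Association 88*(421), 298–308.

Dieball, C., L. Rydin Gorjão, K. Lehnertz, and D. Witthaut (2026). Uncovering nonlinear dynamics hidden by correlated noise. arXiv:2611.41547.

Eckles, D., N. Ignatiadis, S. Wager, and H. Wu (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

Giné, E. and R. Nickl (2010). Confidence bands in density estimation. *Annals of Statistics 38*(2), 1122–1170.

Hoffmann, M. (1999). On nonparametric estimation in nonlinear AR(1)-models. *Statistics & Probability Letters 44*(1), 29–45.

Huang, J. Z. and H. Shen (2004). Functional coefficient regression models for non-linear time series: a polynomial spline approach. *Scandinavian Journal of Statistics 31*(4), 515–534.

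Kiefer, J. and J. Wolfowitz (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics 27*(4), 887–906.

Levin, B. Ya. (1996). *Lectures on Entire Functions*. American Mathematical Society.

Liu, J. M., R. Chen, and Q. Yao (2010). Nonparametric transfer function models. *Journal of Econometrics 157*, 151–164.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift 44*, 612–618.

Montoril, M. H., P. A. Morettin, and C. Chiann. Wavelet estimation of functional coefficient regression models. Department of Statistics, University of São Paulo.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli 7*(4), 633–655.
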